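\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand*{\defn}[1]{\textbf{\textit{#1}}}
\newcommand{\W}{\cellcolor{yellow!40}}

\begin{document}

\title{A One-Tile Proof of the Hardness of\\ Minesweeper Consistency, Inference, and Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of three known results about Minesweeper under its standard rules.
Deciding whether some arrangement of mines fits the clues is NP-complete.
Deciding whether some covered cell is provably safe is coNP-complete.
Deciding whether a game can be won without guessing is coNP-complete, even with only one cell uncovered.
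All three follow from one reduction from graph 3-coloring, which fills a rectangle with copies of a $7\times13$ tile containing a one-bit switch.
Starting from planar graphs, the same idea also reproves the MIT Hardness Group's three hardness results for planar graph orientation.
\end{abstract}

\section{Introduction}

In Minesweeper, mines are hidden in a rectangular grid, and the player must click every cell that has no mine.
Each such cell then shows how many of its neighbors are mines.

The game raises three natural computational questions.
\emph{Consistency} asks whether the visible clues can be satisfied, and Kaye proved it NP-complete \cite{Kay00}.
\emph{Inference}, posed by Scott, Stege, and van Rooij \cite{SSR11}, asks whether the player has a safe move.
\emph{Solvability} asks whether safe moves suffice to finish the game.
The MIT Hardness Group \cite{MHT24} found a gap in the earlier hardness proofs for inference, introduced solvability, and proved both problems coNP-complete.
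For solvability, their result holds even after a single click.

Their proof passes through three planar graph orientation problems, each shown hard by a separate reduction.
It then uses a theory of gadget simulation, a promise that tracks local deductions, and two sets of Minesweeper gadgets, the second for the single-click result.

In this paper, we replace these steps with one construction.
A graph becomes a system of equations that always has a trivial solution.
If the graph is not 3-colorable, there is no other solution.
If it is, then permuting the colors lets every variable take both values.
We copy the matrix of this system onto the board, one tile per entry.
The board then has either a unique arrangement of mines or no safe move at all, which settles inference and solvability together.
The player can open up the same tiles from a single click, and one extra clue gives the result for consistency.
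The only outside fact needed is that 3-coloring is NP-hard.

The orientation problems are also of independent use: \cite{MHT24} applies them to many rule variants of Minesweeper, with gadgets drawn for those rules.
We do not revisit those gadgets, but we give a short proof of the orientation theorem on which they rest.
Our Minesweeper proof does not use it.

Section~\ref{sec:prior} defines the problems and discusses earlier proofs.
Section~\ref{sec:framework} presents the equations and the tile.
Section~\ref{sec:hardness} derives the results for Minesweeper (Theorem~\ref{thm:main}) and for graph orientation (Theorem~\ref{thm:pgo}).

\section{Prior work and definitions}\label{sec:prior}

The definitions and the easy membership arguments in this section follow \cite{MHT24}.

\subsection{Consistency}

Kaye \cite{Kay00} proved consistency hard by drawing Boolean circuits on the board.
We borrow the wire from that proof, a line of complementary pairs of cells separated by single cells.

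\begin{definition}[Consistency]
An \defn{arrangement} is a set of cells of a rectangular grid, called mines.
The \defn{square} of a cell consists of the cell and its orthogonal and diagonal neighbors.
The \defn{count} of a cell is the number of mines in its square.
A \defn{partial board} assigns integer \defn{clues} to some cells, which are \defn{uncovered}; the rest are \defn{covered}.
An arrangement is \defn{consistent} with the board if each uncovered cell has no mine and has count equal to its clue.
The \defn{consistency problem} asks whether a given partial board has a consistent arrangement.
\end{definition}

\begin{proposition}\label{prop:np}
Consistency is in NP.
\end{proposition}
\begin{proof}
Guess the arrangement and check the clues.
\end{proof}

\subsection{Inference}

A player already knows that the board is consistent, and wants to know where to click.

\begin{definition}[Inference]
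An \defn{inference} is a covered cell that belongs to no consistent arrangement.
The \defn{inference problem} asks whether a given partial board has one.
\end{definition}

In the original version \cite{SSR11}, the input may have flags on known mines, and deducing a new mine also counts as an inference.
Our proof covers both versions.

\begin{proposition}\label{prop:inf}
Inference is in coNP.
\end{proposition}
\begin{proof}
To certify a no-instance, list for each covered cell a consistent arrangement containing it.
In the original version, list for each unflagged covered cell one arrangement containing it and one avoiding it.
\end{proof}

\paragraph{Unintended inferences.}
The reductions in \cite{SSR11,TB22} use logic gates.
As observed in \cite{MHT24}, a gate may contain a cell representing $u\land v$, which is safe whenever the surrounding circuit prevents $u$ and $v$ from both being true.
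The repair in \cite{MHT24} is to track the input combinations that each gadget can receive, uncover the resulting safe cells, and ensure that their clues leak nothing.
Our tile has no such products.
Each of its nonconstant cells represents a sum of variables from one equation, so we only need to know which values \emph{individual} variables can take.

\subsection{Solvability}

Solvability concerns a whole game, so the hidden mines are part of the input.
For disjoint sets of cells $M$ and $K$, let $B(M,K)$ be the partial board whose uncovered cells are $K$, with their counts in $M$ as clues.

\begin{definition}[Solvability]
The arrangement $M$ is \defn{solvable} from $K$ if repeatedly adding to $K$ an inference of the current board $B(M,K)$ can uncover every cell outside $M$.
The \defn{solvability problem} asks whether this holds, given the grid, $M$, and $K$.
\end{definition}

Call a set $K'$ disjoint from $M$ a \defn{dead end} if it omits some cell outside $M$ and $B(M,K')$ has no inference.

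\begin{proposition}\label{prop:solv}
$M$ is unsolvable from $K$ if and only if some dead end contains $K$.
Hence solvability is in coNP.
\end{proposition}
\begin{proof}
If $M$ is unsolvable, clicking inferences for as long as possible leads to a dead end.
Conversely, while the uncovered cells lie within a dead end $K'$, all arrangements consistent with $B(M,K')$ remain possible.
So no cell outside $K'$ ever becomes an inference.
A dead end can be certified by Proposition~\ref{prop:inf}.
\end{proof}

Circuits that the player can uncover from one cell appear already in the work of de Bondt \cite{dB12}.
We use an idea from that paper: an extra mine in a wire tells the player where the pairs are, and hence where to cross.

\section{The exact cover framework}\label{sec:framework}

\subsection{Colorings as equations}

Deciding whether a graph has a proper vertex coloring with three colors is NP-complete, even for planar graphs \cite{GJS76}.
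Fix a graph $H$.
We may assume that it is nonempty and has no isolated vertices.
Consider the following equations in $0/1$ variables:
\begin{equation}\label{eq:system}
\begin{aligned}
w+x_{v,1}+x_{v,2}+x_{v,3}&=1 &&\text{for each vertex $v$,}\\
w+x_{u,k}+x_{v,k}+x_{uv,k}&=1 &&\text{for each edge $uv$ and color $k\in\{1,2,3\}$.}
\end{aligned}
\end{equation}
Without $w$, this is a standard encoding of coloring as exact cover, in the spirit of Karp \cite{Kar72}.
Planting an extra solution is also a standard device, used for uniqueness in \cite{MHT24}.
Here the \defn{trivial solution} has $w=1$ and all other variables $0$.

\begin{lemma}\label{lem:all}
If $H$ is not 3-colorable, the trivial solution is the only solution of \eqref{eq:system}.
If $H$ is 3-colorable, every variable equals $1$ in some solution.
\end{lemma}
\begin{proof}
Setting $w=1$ forces the trivial solution.
The solutions with $w=0$ correspond to the proper colorings: $x_{v,k}=1$ when $v$ has color $k$, and $x_{uv,k}=1$ when neither $u$ nor $v$ does.
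Given one coloring, we can make any chosen variable other than $w$ equal $1$ by permuting the colors.
\end{proof}

\subsection{The tile}

Rename the variables, including $w$, as $\mathbf x=(x_1,\dots,x_n)$.
Write the equations as $\sum_j a_{ij}x_j=1$ for $i=1,\dots,m$, where $a_{ij}\in\{0,1\}$.

\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{r|*{13}{c}|}
\multicolumn{1}{r}{}&0&1&2&3&4&5&6&7&8&9&10&11&\multicolumn{1}{c}{12}\\ \cline{2-14}
0&\cdot&\cdot&\cdot&1&\cdot&\cdot&e&\cdot&\cdot&1&\cdot&\cdot&\cdot\\
1&\cdot&\cdot&\cdot&\cdot&\W\bar x&\W x&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
2&\cdot&\cdot&\cdot&a&\W x&\W\bar x&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
3&\cdot&\W\bar s&\W s&\bar a&\W\bar t&\W t&\cdot&\W\bar t&\W t&1&\W\bar t&\W t&\cdot\\
4&\cdot&\cdot&\cdot&a&\cdot&\cdot&\cdot&\W x&\W\bar x&\cdot&\cdot&\cdot&\cdot\\
5&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\W\bar x&\W x&\cdot&\cdot&\cdot&\cdot\\
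6&\cdot&\cdot&\cdot&1&\cdot&\cdot&e&\cdot&\cdot&1&\cdot&\cdot&\cdot\\ \cline{2-14}
\end{array}
\]
\caption{The tile. Labels give the contents of cells, not clues: $1$ is a mine, and a dot is $0$.
The two $2\times2$ blocks carry $x$ vertically.
Row~3 carries a running sum, which enters as $s$ and leaves as $t=s+ax$.}
\label{fig:tile}
\end{figure}

Form a rectangle of $m$ horizontal \defn{bands}, each consisting of $n$ copies of Figure~\ref{fig:tile}.
Neighboring tiles share their boundary row or column.
Surround the rectangle by a \defn{margin} of cells labeled $0$, at least two cells wide on each side.
A cell marked $e$ has label $1$ if it is on the boundary of the rectangle, and $0$ otherwise.
In tile $j$ of band $i$, put $a=a_{ij}$, $\bar a=1-a$, $x=x_j$, $\bar x=1-x_j$, and
\[
s=\sum_{\ell<j}a_{i\ell}x_\ell,\qquad
\bar s=\sum_{\ell\ge j}a_{i\ell}x_\ell,\qquad
t=\sum_{\ell\le j}a_{i\ell}x_\ell,\qquad
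\bar t=\sum_{\ell>j}a_{i\ell}x_\ell.
\]
For a solution $\mathbf x$, we have $s+\bar s=t+\bar t=1$, and every label is $0$ or $1$.
Let $M(\mathbf x)$ be the set of cells with label $1$, and let $M_0$ be this arrangement for the trivial solution.

The shaded cells are \defn{wire cells}.
They come in horizontal \defn{pairs}, in columns 1--2, 4--5, 7--8, or 10--11.
All other cells, including the margin, are \defn{fixed}, and a fixed cell with label $0$ is \defn{blank}.
We write $(r,c)$ for the cell in row $r$ and column $c$ of a tile, extending these coordinates into neighboring tiles and the margin.
For an arrangement $N$, we let $N(r,c)\in\{0,1\}$ indicate a mine at $(r,c)$.

\begin{lemma}\label{lem:tile}
Let $N$ be an arrangement that agrees with the labels of all fixed cells.
Then $N$ has the same count as $M_0$ at every blank cell if and only if $N=M(\mathbf x)$ for a solution $\mathbf x$.
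In that case, the counts also agree at every wire cell, and $|N|=|M_0|$.
\end{lemma}
\begin{proof}
We show that both statements are equivalent to the following conditions holding in every tile.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Each pair in rows 1, 3, and 5 contains exactly one mine.
\item Each column of each $2\times2$ block contains exactly one mine.
\item $N(3,c-1)+N(3,c+1)=1$ for $c=0,6,9,12$.
\item $N(3,2)+aN(2,4)+N(3,4)=1$.
\item $N(2,5)+N(4,7)=1$ and, except in the last band, $N(5,7)+N(7,5)=1$.
\end{enumerate}
Each $M(\mathbf x)$ satisfies these conditions.
Conversely, (i) and (ii) make each block a checkerboard, and (v) makes all blocks in the $j$th column of tiles match their labels for a single bit $x_j$.
Now follow row~3 of band $i$ from left to right.
By (i), (iii), and (iv), the value in the right cell of a pair is copied to the next pair, except that it increases by $a_{ij}x_j$ across column~3 of tile $j$.
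Since the margin has no mines, (iii) makes this value start at $0$ and end at $1$.
So $\mathbf x$ is a solution and $N=M(\mathbf x)$.

Next we compare the conditions with the counts, to which fixed cells contribute equally in $N$ and $M_0$.
The square of a margin cell contains no wire cells.
In a column not divisible by 3, the wire cells in any square form whole pairs.
Conditions (i) and (ii) put one mine in every pair, so they determine these counts.
This includes the counts at wire cells, and it also determines $|N|$.
Conversely, the counts at the blank cells $(0,4)$, $(2,1)$, $(4,4)$, $(2,7)$, $(2,11)$, $(6,8)$ give (i), since each of their squares contains just one pair.

In columns divisible by 3, the blank cells whose squares contain wire cells are the following.
\begin{center}
\begin{tabular}{lll}
Blank cell & Wire cells in its square & Condition\\ \hline
$(1,3),(1,6),(5,6),(5,9)$ & one column of a block & (ii)\\
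$(2,c),(4,c)$ for $c=0,6,9,12$ & $(3,c\pm1)$ and at most one block column & (iii)\\
$(3,c)$ for $c=0,12$ & $(3,c\pm1)$ & (iii)\\
$(2,3),(4,3)$ if $a=0$ & $(3,2),(3,4)$ and at most one block column & (iv)\\
$(3,3)$ if $a=1$ & $(3,2),(2,4),(3,4)$ & (iv)\\
$(3,6)$ & $(3,5),(3,7),(2,5),(4,7)$ & (v)\\
$(6,6)$, between two bands & $(5,7),(7,5)$ & (v)
\end{tabular}
\end{center}
(At either end of a band, one of $(3,c\pm1)$ is instead a margin cell.)
Given the earlier lines of the table, the counts on each line agree with $M_0$ exactly when the corresponding equations hold.
\end{proof}

\subsection{Opening the board}

Lemma~\ref{lem:tile} assumes that the fixed cells are correct.
We now show that the clues force this, and that the player can discover it from a single click.
Let $o$ be any margin cell that is not adjacent to the tiled rectangle.

\begin{lemma}\label{lem:open}
With hidden arrangement $M_0$ and only $o$ uncovered, the player can uncover exactly the blank cells by a sequence of inferences.
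Every arrangement consistent with their clues agrees with the labels of all fixed cells.
\end{lemma}
\begin{proof}
A cell is \defn{known} if it has the same value in every arrangement $N$ consistent with the clues seen so far.
The player clicks each blank cell as soon as it is known, and uses two kinds of deduction.
\begin{itemize}[itemsep=0pt]
\item \defn{Read} a clue. If its square has just one unknown cell, or if its known mines already account for the clue, then the whole square becomes known.
\item \defn{Compare} two orthogonally adjacent clues. Their squares differ in two triples of cells, so subtraction gives the difference between the numbers of mines in these triples.
\end{itemize}

Reading zeros outward from $o$ uncovers the margin.
Reading along the outside of each side of the rectangle, starting beyond a corner, then determines its boundary one cell at a time.
In particular, all mines marked $e$ are known.

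We handle the bands from top to bottom, performing each step in every tile of the band before the next step.
At the start of a band, we require rows 0--1 to be known in columns 1--3 and 9--11.
For the first band, reading $(0,2)$ and $(0,10)$ achieves this.
\begin{enumerate}
\item Read $(1,1)$, $(1,2)$, and then $(1,11)$, $(1,10)$, $(1,9)$, $(1,8)$, $(1,7)$.
All new cells are blank except possibly $(2,3)$, which is the only new cell at $(1,2)$.
Rows 0--2 are now known outside columns 4--5.

\item Compare $(2,10)$ with $(2,11)$.
This gives $N(3,9)-N(3,12)=1$, which determines both cells.
So $(3,0)$ is known too, since it is on the boundary or is $(3,12)$ of the previous tile.
Comparing $(2,1)$ with $(2,2)$ now determines $(3,3)$, and comparing $(2,7)$ with $(2,8)$ determines $(3,6)$.

\item Cross the wire at $c=0$ and $c=12$.
Comparing $(2,c)$ with $(3,c)$ shows that the triple in row~4 has as many mines as the triple in row~1, namely none.
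Comparing $(3,c)$ with $(4,c)$ does the same for rows 5 and~2.
Now read the zeros at $(5,1)$ and $(5,11)$.

\item The clue at $(2,2)$ gives $N(3,1)+N(3,2)+N(3,3)$, so comparing $(4,2)$ with $(5,2)$ determines the mine $(6,3)$.
Read $(6,2)$, whose square has no other mine, and then $(5,2)$, whose only remaining cell is $(4,3)$.
Repeat this step with columns $11,10,9$ in place of $1,2,3$.

\item Read $(5,3)$, $(5,4)$, $(5,5)$. All new cells are blank.
\end{enumerate}
Every fixed cell of the band is now known, except possibly $(6,7)$ and $(6,8)$.
These lie on the boundary or are handled by step~1 of the next band.
Step~4 establishes the requirement for that band.
\end{proof}

\section{Hardness proofs}\label{sec:hardness}

\subsection{Minesweeper}

\begin{theorem}\label{thm:main}
Minesweeper consistency is NP-complete.
Inference, in either version, is coNP-complete.
Solvability is coNP-complete, even with only one cell initially uncovered.
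All of this remains true if the total number of mines is given.
\end{theorem}
\begin{proof}
Membership was shown in Section~\ref{sec:prior}.
For hardness, build the labeled grid from $H$, which takes polynomial time.
Let $K$ consist of the blank cells and those cells labeled $s$, $\bar s$, $t$, or $\bar t$ whose sum has no nonzero coefficient.
Let $B=B(M_0,K)$.
Every $M(\mathbf x)$ avoids $K$, so Lemmas~\ref{lem:tile} and~\ref{lem:open} show that the arrangements consistent with $B$ are exactly the $M(\mathbf x)$.
Note that the cells labeled $1-w$ are covered and lie outside $M_0$.

Suppose $H$ is not 3-colorable.
By Lemmas~\ref{lem:all}--\ref{lem:open}, the clues on the blank cells already force the arrangement to be $M_0$.
So $B$ has an inference.
Moreover, $M_0$ is solvable from $\{o\}$: uncover the blank cells by Lemma~\ref{lem:open}, and then all other cells outside $M_0$.

Suppose $H$ is 3-colorable.
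The label of every covered wire cell equals the sum of a nonempty set of variables from one equation.
(For $1-x_j$, take the other variables of an equation containing $x_j$.)
By Lemma~\ref{lem:all}, this sum is $1$ in some solution.
All other covered cells are fixed mines, so $B$ has no inference.
Thus $K$ is a dead end containing $o$, and $M_0$ is unsolvable from $\{o\}$.
This proves inference and solvability coNP-hard.

For the original version of inference, flag the fixed mines and the cells whose label is the entire left side of an equation.
All of these mines follow from the clues.
Each remaining covered cell sums a nonempty \emph{proper} subset of the variables of an equation, so it takes both values if $H$ is 3-colorable.
The other case is unchanged.

For consistency, choose a tile with $x=w$.
Its cell $(2,4)$ has count 4 in every $M(\mathbf x)$.
Uncovering this cell in $B$ with the clue 4 leaves exactly the arrangements with $w=0$, and one exists if and only if $H$ is 3-colorable.

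Finally, all $M(\mathbf x)$ have the same size, so giving this number affects none of these arguments.
The certificates of Section~\ref{sec:prior} only need an additional size check.
\end{proof}

The first click can even be chosen by the player, by the doubling trick of \cite{MHT24}.
Use a grid twice as wide, and place the rectangle and its margin in the half that was not clicked.
The other half is extra margin, so the clicked cell serves as $o$.

\subsection{Planar graph orientation}

We recall the problems from \cite{MHT24}.
A \defn{network} is a plane graph in which each vertex is a \defn{gadget}, specifying the legal \defn{configurations} of directions for its incident edges.
An orientation is \defn{satisfying} if it is legal at every vertex.
A \defn{free terminal} has degree one and allows both directions.
A \defn{1-in-3 gadget} has degree three and requires exactly one incoming edge.
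A \defn{generalized fanout} has degree at least three and exactly two legal configurations, each the reverse of the other.

\defn{Consistency} asks whether a network has a satisfying orientation.
\defn{Uniqueness} asks whether a given satisfying orientation is the only one.
In \defn{promise-inference}, each vertex also comes with a subset of its legal configurations, its \defn{semilocal constraint}, which every satisfying orientation is promised to obey.
An edge is \defn{locally free} if the semilocal constraint at each end allows both of its directions.
We are promised that one of the following holds, and must decide which.
\begin{itemize}[itemsep=0pt]
\item Yes: some locally free edge has the same direction in all satisfying orientations.
\item No: every member of every semilocal constraint occurs in some satisfying orientation.
\end{itemize}

\begin{theorem}\label{thm:pgo}
Fix any generalized fanout $F$.
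For networks of copies of $F$, free terminals, and 1-in-3 gadgets, consistency is NP-hard, and promise-inference and uniqueness are coNP-hard.
\end{theorem}

The statement in \cite{MHT24} also allows terminals with a forced direction, which we do not need.

\begin{proof}
Take $H$ planar.
The \defn{local variables} of an edge $uv$ are $w$ and all $x_{u,k}$, $x_{v,k}$, $x_{uv,k}$.
The five equations of $u$, $v$, and $uv$ have seven solutions in these variables, which we call \defn{local states}: the trivial one, and one for each ordered pair of distinct colors.
Every solution of \eqref{eq:system} restricts to a local state.
If $H$ is 3-colorable, permuting colors shows that every local state extends to a solution.

\emph{Drawing the equations.}
Thicken a plane drawing of $H$ into disks and strips.
Put the variables and equations of each vertex in its disk, and those of each edge in its strip.
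Join each variable to its equations by curves inside the disks and strips containing their ends.
Then add $w$ and its curves anywhere.
In polynomial time we obtain such a drawing with only two curves through each crossing.
A disk carries only $w$ and the variables of its vertex, and a strip carries only the local variables of its edge.
So the variables meeting at any crossing or equation are local to one edge of $H$.

\emph{Removing crossings.}
We use a known crossover, in the style of Lichtenstein \cite{Lic82}; see also \cite[Lemma~3.13]{MAD26}.
Where curves carrying $p$ and $q$ cross, continue them with new variables $p'$ and $q'$.
Add four more variables, with $y_{00}+y_{01}+y_{11}+y_{10}=1$ and
\[
y_{00}+y_{01}+p=1,\quad
y_{01}+y_{11}+\overline{q'}=1,\quad
y_{11}+y_{10}+\overline{p'}=1,\quad
y_{10}+y_{00}+q=1,
\]
where a bar denotes negation.
This is planar: place the $y$'s around their sum, and each displayed equation between two consecutive $y$'s.
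For each $p$ and $q$ there is exactly one solution, with $y_{pq}=1$, $p'=p$, and $q'=q$.

\emph{Building the network.}
As in \cite{MHT24}, replace each variable by a sufficiently long path of at least two copies of $F$, ending spare edges in free terminals.
This has two satisfying orientations, each the reverse of the other, which represent $0$ and $1$.
Some two edges of $F$ always point in or out together, so ending its other edges in free terminals gives an inverter.
Insert inverters so that an edge points into an equation exactly when the corresponding term is $1$.
Replace each three-term equation by a 1-in-3 gadget, and each four-term equation by two such gadgets joined by an edge.
The direction of the joining edge is determined by the four terms.
Thus satisfying orientations correspond bijectively to solutions of \eqref{eq:system}.

\emph{The three problems.}
The trivial solution gives the unique satisfying orientation exactly when $H$ is not 3-colorable, so uniqueness is coNP-hard.
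Deleting $w$ from \eqref{eq:system} before the construction proves consistency NP-hard.

For promise-inference, each gadget comes from a variable, an equation, or a crossing of the drawing.
So its configuration is an explicit function of the local variables of one edge of $H$.
Let its semilocal constraint be the values of this function on the seven local states.
Every satisfying orientation obeys these constraints.
If $H$ is 3-colorable, all local states occur, and we have a no-instance.
Otherwise the satisfying orientation is unique.
An edge between two copies of $F$ in the path for $w$ is locally free, since $w$ takes both values among the local states, so we have a yes-instance.
\end{proof}

\end{document}
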